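# The analytic tangent space to the spaces of probability measures and of holonomic measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of probability measures on a closed manifold is analytic if the integral of each smooth function is a real analytic function of the parameter. We determine, at an arbitrary probability measure, which distributions are the velocities of such families. They are those dominated by a sum of local standard deviations of the test function over all scales and locations. The same criterion, with a weight, settles every Gevrey class. We then solve the corresponding problem at a dense class of holonomic measures, with or without prescribed homology.

As an application, we find the exact thresholds for lacunary series and for a scale of Gaussian fields. They lie strictly beyond the range of Riesz products and of multiplicative chaos.

**Contents.** 1. Introduction. 2. Velocities of analytic families of measures. 3. Preliminaries on holonomic measures. 4. The analytic holonomic tangent space. 5. Examples.

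## 1. Introduction

Call a family $(\mu_t)$ of Borel probability measures on a closed manifold $P$ *analytic* if $t\mapsto\int f\,d\mu_t$ is real analytic for every smooth $f$. Its velocity at $t=0$ is a distribution $\eta$. We ask which distributions occur.

Ríos-Zertuche [9] studied this problem for families that are merely differentiable at $0$, as a step towards describing the variations of holonomic measures. The criterion given there involves $\mu=\mu_0$ only through its support, and it reduces to $\langle\eta,1\rangle=0$ when the support is all of $P$. Analyticity alone imposes nothing either, since $\mu+t\eta$ is an analytic family of distributions.

Analyticity and positivity together are much more restrictive. In Section 2 we prove that, for any $\mu$, the analytic velocities are exactly the distributions satisfying
$$|\langle\eta,f\rangle|\le C\sum_B\mu(B)\,\operatorname{sd}_\mu(f\mid B).$$
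Here $B$ runs through a covering of $P$ by balls at each dyadic scale, and $\operatorname{sd}_\mu(f\mid B)$ is the standard deviation of $f$ under $\mu$ conditioned on $B$. This is Theorem 4, which also covers the Gevrey classes.

Holonomic measures are recalled in Section 3. In Section 4 we show that, at a dense class of them, the only further obstructions are the evident linear ones. Section 5 applies the criterion to cycles, to Fisher information and to Fourier series.

We begin with an example that displays the mechanism (Section 1.1), some known analytic families (Section 1.2) and a discussion of earlier work (Section 1.3).

### 1.1. Introductory example: faster than a Riesz product

Let $r_1,r_2,\dots$ be the Rademacher functions on $\mathbb R/\mathbb Z$. If the sequence $(a_l)$ is bounded, the Riesz product $\prod_l(1+ta_lr_l)\,dx$ is a probability measure for small $t$, and its velocity is $\sum a_lr_l$. If $(a_l)$ is unbounded, the factors are not all positive for any $t\ne0$.

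Group the digits into blocks instead. The functions $g_i=2^{-i/2}\sum_{2^i\le l<2^{i+1}}r_l$ are independent, with mean $0$ and variance $1$. Hence
$$\mu_t=\prod_{i\ge0}\big(\cos 2^it+g_i\sin 2^it\big)^2\,dx$$
defines a probability law on the digits for every real $t$.

If $h$ depends on the first $j$ digits, then $\int h\,d\mu_t$ is a trigonometric polynomial of degree at most $4j$. For complex $t$ it is therefore bounded by $\|h\|_\infty e^{4j|\operatorname{Im}t|}$. A Lipschitz function is a sum of such functions $h_j$ with $\|h_j\|_\infty=O(2^{-j})$. So the family is analytic. Its velocity is $2\sum_i 2^ig_i=\sum_l a_lr_l$, with $a_l\asymp\sqrt l$.

Two features of this example persist in general. Squaring a rotating unit vector of $L^2$ produces every possible velocity. Conversely, at resolution $2^{-j}$ every analytic family behaves like a trigonometric polynomial of degree $O(j)$, and Bernstein's inequality limits its speed.

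### 1.2. Examples of analytic families

**Example 1.** If $\int g\,d\mu=0$ and $\int g^2d\mu=1$, the family $(\cos t+g\sin t)^2\mu$ is analytic and has velocity $2g\mu$.

**Example 2.** The Gibbs measure of an expanding map of the circle depends analytically on its Hölder potential. For $x\mapsto 2x$, nonconstant smooth paths of Gibbs measures are nevertheless not absolutely continuous in the quadratic Wasserstein metric. See Giulietti, Kloeckner, Lopes and Marcon [5].

**Example 3.** Kahane's multiplicative chaos [7] exponentiates a Gaussian field whose variance at scale $r$ is of order $\log(1/r)$. The resulting measures depend analytically on the coupling parameter; see Junnila, Saksman and Webb [6].

### 1.3. Related literature

Velocities of weakly differentiable families of positive measures and of closed measures are the subject of [9, 10, 11]. We take the setting and the linear conditions (Hol) and (Hom) from [9], but our proofs use none of the results of those papers.

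Other notions of regularity give other tangent spaces. Differentiability in quadratic mean leads to the space in Example 1 [14]. The quadratic Wasserstein metric leads to divergences of vector fields in $L^2(\mu)$ [1]. For transport that is differentiable in the Kantorovich–Rubinstein norm, see the recent paper [2]. The works [5, 6] prove that particular families are analytic. We know of no earlier work that asks which velocities an analytic family can have.

The Fejér–Riesz factorization and Bernstein's comparison theorem for polynomials are classical [8]. Lemma 10 is the vector form of the latter, with its usual proof. Treating probabilities as polynomials of controlled degree is familiar from quantum query complexity [3]. The gain obtained in Section 1.1 by rotating whole blocks parallels the gain of the Heisenberg limit over the standard limit in quantum metrology [4]. The additional point here is that the logarithmic derivatives of the Fejér–Riesz factors can be chained through all scales without loss, and that the resulting inequality is also sufficient.

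## 2. Velocities of analytic families of measures

In this section $P$ is a closed connected Riemannian manifold, $\mu$ is a Borel probability measure on $P$, and $s\ge1$ is a real number. The letter $C$ denotes constants that do not depend on the scale.

### 2.1. Gevrey families and oscillation

A smooth function $p$ on an open interval is of *class $G^s$* if on each compact subinterval $|p^{(k)}|\le C^{k+1}k!^s$ for all $k$. Thus $G^1$ is the class of real analytic functions. We use two standard facts [12].

- The class $G^s$ is stable under products, division by nonvanishing elements, and analytic substitutions.
- The Fourier coefficients of a periodic function of class $G^s$ are $O(e^{-a|k|^{1/s}})$ for some $a>0$.

A family of finite measures $\mu_t$, possibly signed or vector valued, defined on an open interval containing $0$, is of *class $G^s$* if $t\mapsto\int f\,d\mu_t$ is of class $G^s$ for every smooth $f$. Its *velocity* is the distribution $f\mapsto\frac d{dt}\big|_{t=0}\int f\,d\mu_t$.

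Put $\mathcal B_0=\{P\}$. For $j\ge1$, choose a maximal $2^{-j}$-separated subset of $P$, and let $\mathcal B_j$ consist of the open balls of radius $2^{1-j}$ centered at its points. Balls are regarded as labelled by their level and center. There is a constant $\Lambda$ such that each $B\in\mathcal B_j$ meets at most $\Lambda$ members of $\mathcal B_j\cup\mathcal B_{j+1}$. Fix smooth partitions of unity $(\varphi_B)_{B\in\mathcal B_j}$ with
$$\operatorname{supp}\varphi_B\subset B,\qquad\|\varphi_B\|_{C^k}\le C_k2^{jk}.$$

Write $f_B$ for the $\mu$-mean of $f$ on $B$, with $f_B=0$ if $\mu(B)=0$. Define
$$S(f,B)=\mu(B)^{1/2}\|f-f_B\|_{L^2(B,\mu)}=\Big(\tfrac12\iint_{B\times B}|f(x)-f(y)|^2\,d\mu(x)\,d\mu(y)\Big)^{1/2},$$
and
$$V_j(f)=\sum_{B\in\mathcal B_j}S(f,B),\qquad \kappa_j=(j+1)^{s-1},\qquad [f]_{\mu,s}=\sum_{j\ge0}\kappa_jV_j(f).$$
Bounded overlap and the Cauchy–Schwarz inequality give $V_j(f)\le C\min(\|f\|_{L^2(\mu)},2^{-j}\operatorname{Lip}f)$. Summing over $j$,
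$$[f]_{\mu,s}\le C\|f\|_{L^2(\mu)}\log^s\Big(2+\frac{\operatorname{Lip}f}{\|f\|_{L^2(\mu)}}\Big),\tag{1}$$
where the right side is read as $0$ if $f=0$ almost everywhere.

### 2.2. The characterization

**Theorem 4.** *For a distribution $\eta$ on $P$, the following are equivalent.*

(i) *There is a family of probability measures of class $G^s$ with $\mu_0=\mu$ and velocity $\eta$.*

(ii) *There is a constant $C$ such that*
$$|\langle\eta,f\rangle|\le C\,[f]_{\mu,s}\quad\text{for all }f\in C^\infty(P).\tag{Osc}$$

(iii) *There are a constant $C$ and functions $a_B\in L^2(\mu)$, for $B\in\mathcal B_j$ and $j\ge0$, such that*
$$a_B=0\text{ outside }B,\qquad\int a_B\,d\mu=0,\qquad\int|a_B|^2d\mu\le C\kappa_j^2\,\mu(B),\tag{2}$$
*and $\langle\eta,f\rangle=\sum_j\sum_{B\in\mathcal B_j}\int fa_B\,d\mu$ for all $f\in C^\infty(P)$.*

*When these hold, the family can be chosen defined for all $t\in\mathbb R$ and supported in $\operatorname{supp}\mu$.*

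**Remark 5.** By the theorem, (Osc) does not depend on the metric or on the coverings. It implies that $\langle\eta,1\rangle=0$, and that $\eta$ annihilates every smooth function vanishing on $\operatorname{supp}\mu$. The velocities form a Banach space, namely the dual of $C^\infty(P)$ with the seminorm $[\,\cdot\,]_{\mu,s}$. The term $j=0$ in (iii) is the space of Example 1.

### 2.3. Construction of families

**Lemma 6.** *Let $F_0,F_1,\dots$ be entire functions with*
$$|F_j(z)|\le C\kappa_j2^{-j}|z|\,e^{C(j+1)^s|\operatorname{Im}z|}.$$
*Then $\sum F_j$ is of class $G^s$ on $\mathbb R$ and can be differentiated term by term.*

*Proof.* Choose $0<\varepsilon\le1$ with $e^{C\varepsilon}\le\sqrt2$. Cauchy's estimate on the disc of radius $\varepsilon/\kappa_j$ about a real point $t$ gives
$$|F_j^{(k)}(t)|\le C'(1+|t|)\,k!\,\varepsilon^{-k}\kappa_j^{k+1}2^{-j/2}.$$
Apply $x^{k+1}\le(k+1)!\,\delta^{-k-1}e^{\delta x}$ with $x=j+1$ and a small fixed $\delta>0$. This gives $\sum_j\kappa_j^{k+1}2^{-j/2}\le (C'')^{k+1}k!^{s-1}$, and the lemma follows. ∎

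Below, a function $f$ is identified with the operator of multiplication by $f$.

**Lemma 7.** *Let $\Psi$ be a unit vector of $L^2(\mu;\mathbb R^D)$, and let $H_0,H_1,\dots$ be skew-symmetric operators on this space. Assume that*
$$\|H_j\|\le C\kappa_j,\qquad\|[f,H_j]\|\le C_f\kappa_j2^{-j}\quad\text{for each }f\in C^\infty(P).$$
*Put $\Psi_j(z)=e^{zH_j}\cdots e^{zH_0}\Psi$. For each real $t$, the measures $|\Psi_j(t)|^2\mu$ converge weakly to a probability measure $\mu_t$ supported in $\operatorname{supp}\mu$. This family is of class $G^s$, it satisfies $\mu_0=|\Psi|^2\mu$, and its velocity is*
$$f\mapsto2\sum_j(f\Psi,H_j\Psi).$$

*Proof.* Complexify the space, extend the inner product $(\cdot,\cdot)$ bilinearly, and set $\Psi_{-1}=\Psi$. Since $iH_j$ is self-adjoint, $\|e^{zH_j}\|\le e^{\|H_j\||\operatorname{Im}z|}$. Thus
$$\|\Psi_j(z)\|\le e^{C(j+1)^s|\operatorname{Im}z|}.\tag{3}$$
For smooth $f$, let $F_j=(f\Psi_j,\Psi_j)-(f\Psi_{j-1},\Psi_{j-1})$. By skew-symmetry,
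$$F_j(z)=\big((e^{-zH_j}fe^{zH_j}-f)\Psi_{j-1},\Psi_{j-1}\big)=z\int_0^1\big(e^{-rzH_j}[f,H_j]e^{rzH_j}\Psi_{j-1},\Psi_{j-1}\big)\,dr.$$
So Lemma 6 applies, and $F_j'(0)=([f,H_j]\Psi,\Psi)=2(f\Psi,H_j\Psi)$.

For real $t$, the operators $e^{tH_j}$ are orthogonal, so each $|\Psi_j(t)|^2\mu$ is a probability measure on $\operatorname{supp}\mu$. The integrals of $f$ against these measures converge to $(f\Psi,\Psi)+\sum_jF_j(t)$. Since smooth functions are dense in $C^0(P)$, all the assertions follow. ∎

*Proof that* (ii) *implies* (iii). Consider the sequences $(h_B)$ in which $h_B\in L^2(B,\mu)$ has integral zero, with the norm
$$\sum_j\kappa_j\sum_{B\in\mathcal B_j}\mu(B)^{1/2}\|h_B\|_{L^2(B,\mu)}.$$
By (Osc), $\eta$ defines a bounded functional on the subspace of sequences $((f-f_B)|_B)_B$ with $f$ smooth. Extend it by the Hahn–Banach theorem and represent it on each summand. The representing functions $a_B$ have the required properties. ∎

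*Proof that* (iii) *implies* (i). Define
$$A_j\psi=\sum_{B\in\mathcal B_j}\psi_B\,a_B.\tag{4}$$
By bounded overlap and (2),
$$\|A_j\psi\|^2\le C\kappa_j^2\sum_B\mu(B)\psi_B^2\le C'\kappa_j^2\|\psi\|^2.$$
If $c_B$ is a value taken by $f$ on $B$, then
$$[f,A_j]\psi=\sum_{B\in\mathcal B_j}\Big((f-c_B)\psi_B-\big((f-c_B)\psi\big)_B\Big)a_B,$$
and $|f-c_B|\le C2^{-j}\operatorname{Lip}f$ on $B$. The same estimate therefore gives
$$\|A_j\|\le C\kappa_j,\qquad\|[f,A_j]\|\le C\kappa_j2^{-j}\operatorname{Lip}f.\tag{5}$$

Apply Lemma 7 with $D=1$, $\Psi=1$ and $H_j=\frac12(A_j-A_j^*)$. We have $A_j1=\sum_{B\in\mathcal B_j}a_B$. Also $A_j^*1=0$, because the $a_B$ have integral zero. Hence the velocity is $\eta$. This proves the last assertion of the theorem as well. ∎

### 2.4. Necessity of the oscillation condition

Assume (i). Rescaling the parameter multiplies $\eta$ by a constant, so we may suppose that the interval of definition contains $[-1,1]$. For smooth $f$ write
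$$p_f(\theta)=\int f\,d\mu_{\sin\theta}=\sum_{k\in\mathbb Z}c_k(f)e^{ik\theta}.$$
Then $p_f(0)=\int f\,d\mu$ and $p_f'(0)=\langle\eta,f\rangle$.

**Lemma 8.** *There are $K\in\mathbb N$ and $a,C>0$ such that, for all $k$ and all smooth $f$,*
$$|c_k(f)|\le\min\big(\|f\|_\infty,\;Ce^{-a|k|^{1/s}}\|f\|_{C^K}\big).$$

*Proof.* The first bound holds because the $\mu_t$ are probabilities. For $l\ge1$, let $E_l$ be the set of $f$ such that $|c_k(f)|\le l\,e^{-|k|^{1/s}/l}$ for all $k$. These sets are closed, convex and symmetric, and they cover the Fréchet space $C^\infty(P)$. By Baire's theorem, one of them is a neighborhood of $0$. ∎

A *word of level $j$* is a sequence $w=(B_0,\dots,B_j)$, with $B_i\in\mathcal B_i$, such that
$$\varphi_w=\varphi_{B_0}\cdots\varphi_{B_j}$$
is not identically zero. Its *children* are the words $w'$ of level $j+1$ that extend it. There are at most $\Lambda$ of them, and $\varphi_w=\sum_{w'}\varphi_{w'}$. Since the factors take values in $[0,1]$, Leibniz's rule gives
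$$\|\varphi_w\|_{C^K}\le C(1+2+\dots+2^j)^K\le C'2^{jK}.$$

**Lemma 9.** *Let $N_0$ be a sufficiently large integer and let $N_j=N_0\lceil(j+1)^s\rceil$. To each word $w$ of level $j$ one can assign a real trigonometric polynomial $q_w$ of degree at most $N_j$ such that:*

(a) *$q_w(0)=\int\varphi_w\,d\mu$ and $q_w'(0)=\langle\eta,\varphi_w\rangle$;*

(b) *$q_w(\theta)>0$ for $\theta\notin2\pi\mathbb Z$;*

(c) *$\sum_{w'}q_{w'}\le q_w$, where $w'$ runs through the children of $w$.*

*Proof.* Write $p_w=p_{\varphi_w}\ge0$. In its Fourier series, replace $e^{ik\theta}$ by $1+ik\sin\theta$ whenever $|k|>N_j$. The result is a real trigonometric polynomial $\tilde p_w$ of degree at most $N_j$. For $|\theta|\le\pi$, Taylor's formula gives
$$|e^{ik\theta}-1-ik\sin\theta|\le k^2\theta^2\le5k^2(1-\cos\theta).$$
By Lemma 8,
$$\sum_{|k|>N_j}5k^2|c_k(\varphi_w)|\le C2^{jK}\exp\big(-\tfrac a2N_0^{1/s}(j+1)\big).$$
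If $N_0$ is large, this is at most $\varepsilon_j=(3\Lambda)^{-j}$ for every $j$. Put $q_w=\tilde p_w+2\varepsilon_j(1-\cos\theta)$. Then
$$p_w+\varepsilon_j(1-\cos\theta)\le q_w\le p_w+3\varepsilon_j(1-\cos\theta).$$
This gives (a) and (b). It also gives (c), because $\sum_{w'}p_{w'}=p_w$ and $3\Lambda\varepsilon_{j+1}=\varepsilon_j$. ∎

The next inequality will be used once at each scale, so it is essential that its constant is $1$.

**Lemma 10 (Bernstein).** *Let $R$ be a complex polynomial of degree $N\ge1$ with all its zeros in the open unit disc. Let $R_1,\dots,R_l$ be polynomials of degree at most $N$ with $\sum|R_i|^2\le|R|^2$ on the unit circle. Then $\sum|R_i'(1)|^2\le|R'(1)|^2$.*

*Proof.* Let $\zeta$ lie in the open unit ball of $\mathbb C^l$. By Rouché's theorem, $R-\sum\zeta_iR_i$ has $N$ zeros in the open disc, and hence no others. By the Gauss–Lucas theorem, its derivative does not vanish at $1$. Thus $R'(1)\ne\sum\zeta_iR_i'(1)$ for all such $\zeta$, which implies the claim. ∎

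*Proof that* (i) *implies* (ii).

*Step 1: comparing consecutive scales.* Put $\alpha_w=\int\varphi_w\,d\mu$. If $\alpha_w=0$, then $p_w$ has a minimum at $0$, so $\langle\eta,\varphi_w\rangle=0$. If $\alpha_w>0$, put $y_w=\langle\eta,\varphi_w\rangle/\alpha_w$.

In the second case $q_w$ is strictly positive. By the Fejér–Riesz theorem, $q_w(\theta)=|R_w(e^{i\theta})|^2$ for a polynomial $R_w$ with all its zeros in the open unit disc. After multiplying by a power of $z$, we may assume that $R_w$ has degree exactly $N_j$, where $j$ is the level of $w$. Differentiating $\log q_w$ at $0$ shows that
$$|R_w(1)|^2=\alpha_w,\qquad\frac{R_w'(1)}{R_w(1)}=\beta_w-\frac i2y_w$$
for a real number $\beta_w$. This number is positive, being the sum of $\operatorname{Re}(1-z)^{-1}$ over the zeros $z$ of $R_w$.

Let $\Delta_j=N_{j+1}-N_j$, so that $0\le\Delta_j\le C\kappa_j$. By Lemma 9(c), we can apply Lemma 10 to $z^{\Delta_j}R_w$ and the polynomials $R_{w'}$ of the children with $\alpha_{w'}>0$. We obtain
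$$\sum_{w'}\alpha_{w'}\big(\beta_{w'}^2+\tfrac14y_{w'}^2\big)\le\alpha_w\big((\beta_w+\Delta_j)^2+\tfrac14y_w^2\big).\tag{6}$$

*Step 2: summing over the scales.* Choose a random point $x$ with law $\mu$. Given $x$, choose balls $B_j\in\mathcal B_j$ independently, taking $B$ with probability $\varphi_B(x)$. Then $(B_0,\dots,B_j)$ equals $w$ with probability $\alpha_w$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by this random word, and let $y_j,\beta_j$ be the corresponding values of $y_w,\beta_w$.

The sequence $(y_j)$ is a martingale, and $y_0=\langle\eta,1\rangle=0$. So (6) becomes
$$\mathbb E\big[\beta_{j+1}^2+\tfrac14(y_{j+1}-y_j)^2\,\big|\,\mathcal F_j\big]\le(\beta_j+\Delta_j)^2.\tag{7}$$
Fix a smooth $f$. Let $f_j$ and $\sigma_j$ be the conditional mean and standard deviation of $f(x)$ given $\mathcal F_j$. The law of total variance reads
$$\mathbb E\big[\sigma_{j+1}^2+(f_{j+1}-f_j)^2\,\big|\,\mathcal F_j\big]=\sigma_j^2.\tag{8}$$
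By (7), (8) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\beta_{j+1}\sigma_{j+1}+\tfrac12|y_{j+1}-y_j|\,|f_{j+1}-f_j|\,\big|\,\mathcal F_j\big]\le\beta_j\sigma_j+\Delta_j\sigma_j.$$
Take expectations and sum over $j<J$. The terms $\mathbb E[\beta_j\sigma_j]\ge0$ telescope. By orthogonality of martingale differences,
$$\tfrac12\big|\mathbb E[y_Jf_J]\big|\le\beta_0\sigma_0+\sum_{j<J}\Delta_j\,\mathbb E\sigma_j.$$

On the event $\{B_j=B\}$ we have $\sigma_j^2\le\mathbb E[(f(x)-f_B)^2\mid\mathcal F_j]$. Hence
$$\mathbb E\big[\sigma_j1_{\{B_j=B\}}\big]\le\Big(\int\varphi_B\,d\mu\Big)^{1/2}\Big(\int\varphi_B(f-f_B)^2d\mu\Big)^{1/2}\le S(f,B).$$
Therefore $\mathbb E\sigma_j\le V_j(f)$, and
$$\big|\mathbb E[y_Jf_J]\big|\le C[f]_{\mu,s},\tag{9}$$
with $C$ independent of $f$ and $J$.

*Step 3: passing to the limit.* For a word $w$ of level $J$, let $f_w$ be the mean of $f$ with respect to $\varphi_w\mu$. If $\alpha_w=0$, let $f_w$ be any value of $f$ on the last ball of $w$. Put $g_J=\sum_wf_w\varphi_w$. Then $\mathbb E[y_Jf_J]=\langle\eta,g_J\rangle$, and
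$$\|g_J-f\|_\infty\le C_f2^{-J},\qquad\|g_J-f\|_{C^K}\le C_f(2^K\Lambda)^J.$$
Split the series $\langle\eta,g_J-f\rangle=\sum_kik\,c_k(g_J-f)$ at $|k|=J^{2s}$. The two bounds of Lemma 8 give
$$|\langle\eta,g_J-f\rangle|\le C_f\big(J^{4s}2^{-J}+(2^K\Lambda)^Je^{-aJ^2/2}\big)\longrightarrow0.$$
Thus (9) yields (Osc), and Theorem 4 is proved. ∎

## 3. Preliminaries on holonomic measures

### 3.1. Setting

Let $M$ be a closed, connected, oriented Riemannian manifold, with volume measure $\mathrm{vol}$ normalized to have mass $1$. Let $1\le n\le\dim M$, and let $\pi\colon T^nM\to M$ be the direct sum of $n$ copies of $TM$. Put
$$\xi(x,v_1,\dots,v_n)=v_1\wedge\dots\wedge v_n.$$
An $n$-form $\omega$ is regarded as the function $\omega(\xi)$ on $T^nM$. In this way a compactly supported distribution $\eta$ on $T^nM$ determines an $n$-current $\mathsf T\eta$ on $M$. Following [9], a compactly supported probability measure $\mu$ on $T^nM$ is *holonomic* if $\mathsf T\mu$ is closed, that is, if it annihilates exact forms. Its homology class is that of $\mathsf T\mu$.

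Adding a point at infinity to each fiber makes $T^nM$ an open subset of a closed manifold $P$, to which Section 2 applies. A *variation of class $G^s$* of $\mu$ is a family of holonomic measures of class $G^s$, with $\mu_0=\mu$, whose supports lie in one compact subset of $T^nM$. The last requirement is not made in [9]. It ensures that the action $\int L\,d\mu_t$ of every smooth Lagrangian is of class $G^s$.

### 3.2. Thick measures

Fix $r>0$, and let $\lambda_x$ be normalized Lebesgue measure on the ball of radius $r$ about the origin of $T^n_xM$. Invariance under $v_1\mapsto-v_1$, and under sign changes and permutations of orthonormal coordinates, gives
$$\int\xi\,d\lambda_x=0,\qquad\int\langle u,\xi\rangle\,\xi\,d\lambda_x=b\,u\quad(u\in\Lambda^nT_xM)$$
for a constant $b>0$. For a measure $\rho$ and an $n$-current $U$ of finite mass on $M$, define measures on $T^nM$ by
$$\int f\,d(\mathsf E\rho)=\iint f\,d\lambda_x\,d\rho(x),\qquad\int f\,d(\mathsf LU)=\frac1b\int\Big\langle\int f\xi\,d\lambda_x,\;dU(x)\Big\rangle.$$
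Writing $|\cdot|$ for the total variation measure, we have
$$\pi_*\mathsf E\rho=\rho,\quad\mathsf{TE}\rho=0,\quad\pi_*\mathsf LU=0,\quad\mathsf{TL}U=U,\quad|\mathsf LU|\le C_0\,\mathsf E|U|.\tag{10}$$
The operators $\pi_*,\mathsf T,\mathsf E,\mathsf L$ are transposes of continuous maps between spaces of smooth sections. So they preserve families of class $G^s$ with common compact support, and they commute with taking the velocity.

We call a compactly supported holonomic measure $\mu$ *thick* if, for some $r,c,C>0$,
$$\mu\ge c\,\mathsf E\,\mathrm{vol}\qquad\text{and}\qquad\pi_*\mu\le C\,\mathrm{vol}.$$

**Remark 11.** Every compactly supported holonomic measure is a weak limit of thick ones. To see this, take finitely many vector fields that span $TM$, and compose their flows for small random times having a smooth density. The average of the images of the measure under the differentials of these maps is holonomic, and its projection to $M$ has bounded density. Then take a convex combination with the holonomic measure $\mathsf E\,\mathrm{vol}$.

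## 4. The analytic holonomic tangent space

**Theorem 12.** *Let $\mu$ be a thick holonomic measure, let $\eta$ be a compactly supported distribution on $T^nM$, and let $s\ge1$. Then $\eta$ is the velocity of a variation of $\mu$ of class $G^s$ if and only if it satisfies* (Osc) *and*
$$\langle\eta,d\omega\rangle=0\quad\text{for every }(n-1)\text{-form }\omega.\tag{Hol}$$
*The variation can be chosen with constant homology class if and only if, in addition,*
$$\langle\eta,\omega\rangle=0\quad\text{for every closed }n\text{-form }\omega.\tag{Hom}$$
*In both cases it can be chosen defined on $\mathbb R$ and supported in $\operatorname{supp}\mu$.*

**Remark 13.** The statement about homology is the counterpart, for these variations, of the conjecture in [9, §5.1]. We do not know whether thickness can be dropped.

The measures of Lemma 7 are quadratic in the rotating vector, so their currents have no reason to be closed. We shall use a component of the vector itself as the current, and its squared length only as a majorant.

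Embed $\Lambda^nTM$ isometrically in a trivial bundle $M\times\mathbb R^D$, so that currents become $\mathbb R^D$-valued distributions. In the next lemma, the balls and condition (2) refer to $(M,\mathrm{vol})$.

**Lemma 14.** *Let $U=\sum_j\sum_{B\in\mathcal B_j}a_B\,\mathrm{vol}$ be a closed $n$-current. Assume that the $\mathbb R^D$-valued functions $a_B$ satisfy* (2)*, except that the one of level $0$ need not have integral zero. Then there are families of class $G^s$ on $\mathbb R$, of closed currents $U_t$ and of probability measures $\rho_t$, such that:*

- *$U_0=0$, and $(U_t)$ has velocity $U$;*
- *$\rho_0=\mathrm{vol}$, and $(\rho_t)$ has velocity $0$;*
- *$|U_t|\le\mathrm{vol}+\rho_t$.*

*If $U$ annihilates all closed forms, the $U_t$ can be chosen to do so as well.*

*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(M;\mathbb R^D)$ onto the sections $u$ of $\Lambda^nTM$ such that $u\,\mathrm{vol}$ annihilates exact forms. For the last assertion, use closed forms instead.

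Identify $n$-vectors with $n$-forms, and let $\mathcal G$ be the Green operator of the Hodge Laplacian. Then $\Pi$ is the fiberwise projection onto $\Lambda^nTM$ followed by $1-d\mathcal Gd^*$, or by $d^*\mathcal Gd$ in the second case. Thus $\Pi U=U$, and $\Pi$ is a pseudodifferential operator of order $0$. Its commutator with a smooth scalar function has order $-1$, and so maps $H^{-1}$ boundedly to $L^2$ [13].

Define $A_j\colon L^2(M)\to L^2(M;\mathbb R^D)$ by (4). The bounds (5) still hold, since their proof did not use the vanishing of the integrals. Moreover,
$$\|A_j\psi\|_{H^{-1}}\le C\kappa_j2^{-j}\|\psi\|_{L^2}.\tag{11}$$
Indeed, for large $j$ the Poincaré inequality on small balls gives
$$|(g,A_j\psi)|=\Big|\sum_B\psi_B\int_B\langle g-g_B,a_B\rangle\,d\mathrm{vol}\Big|\le C\kappa_j2^{-j}\sum_B\|\psi\|_{L^2(B)}\|\nabla g\|_{L^2(B)},$$
and bounded overlap yields (11). For the finitely many other $j$, it follows from (5).

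Since $[f,\Pi A_j]=[f,\Pi]A_j+\Pi[f,A_j]$, we get $\|[f,\Pi A_j]\|\le C_f\kappa_j2^{-j}$. So Lemma 7 applies on $L^2(M)\oplus L^2(M;\mathbb R^D)$, with
$$\Psi=(1,0),\qquad H_j(\psi,u)=\big(-(\Pi A_j)^*u,\;\Pi A_j\psi\big).$$
Let $(\rho_t)$ be the resulting family. It starts at $\mathrm{vol}$, and its velocity vanishes because $(f\Psi,H_j\Psi)=0$.

Let $u_j(z)$ be the second component of $\Psi_j(z)$, and let $\psi_{j,r}(z)$ be the first component of $e^{rzH_j}\Psi_{j-1}(z)$. Then $u_{-1}=0$ and
$$u_j(z)-u_{j-1}(z)=z\int_0^1\Pi A_j\psi_{j,r}(z)\,dr.$$
In particular, $u_j(z)$ lies in the range of $\Pi$.

If $g$ is smooth, so is $\Pi g$. By (3) and (11), the functions $(g,u_j-u_{j-1})$ satisfy the hypothesis of Lemma 6. For real $t$ we also have $\|u_j(t)\|\le1$. Hence $u_j(t)$ converges weakly to some $u(t)$ in the range of $\Pi$. The family $U_t=u(t)\,\mathrm{vol}$ is of class $G^s$, vanishes at $0$, and has velocity
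$$g\mapsto\sum_j(\Pi g,A_j1)=\langle U,\Pi g\rangle=\langle U,g\rangle.$$

Finally, $(g,u_j(t))\le\int|g|\,(1+|\Psi_j(t)|^2)\,d\mathrm{vol}$ for every continuous $g$. In the limit this gives $|U_t|\le\mathrm{vol}+\rho_t$. ∎

*Proof of Theorem 12.* Condition (Osc) is necessary by Theorem 4. Conditions (Hol) and (Hom) follow by differentiating the integrals of forms, which is legitimate because the supports lie in a fixed compact set.

Conversely, assume (Osc) and (Hol). Theorem 4 provides a family of probabilities $(\nu_t)_{t\in\mathbb R}$ of class $G^s$, supported in $\operatorname{supp}\mu$, with $\nu_0=\mu$ and velocity $\eta$. Choose $R\ge1$ with $|\xi|\le R$ on $\operatorname{supp}\mu$.

We first check that Lemma 14 applies to the closed current $U=\mathsf T\eta$. Its $i$-th component is the velocity of
$$\pi_*\big((\xi_i+R)\nu_t\big)-R\,\pi_*\nu_t.$$
Each of these two terms is a family $(\tau_t)$ of positive measures of class $G^s$. By thickness, $\tau_0\le\frac12C\,\mathrm{vol}$ for some $C>0$. Divide $\tau_t-\tau_0+C\,\mathrm{vol}$ by its mass. This gives a family of probabilities of class $G^s$ through $\mathrm{vol}$, with velocity
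$$C^{-1}\big(\dot\tau_0-\langle\dot\tau_0,1\rangle\,\mathrm{vol}\big).$$
Theorem 4(iii) decomposes this velocity. Absorbing the multiples of $\mathrm{vol}$ into the term of level $0$, we obtain the required decomposition of $U$.

Take $U_t$ and $\rho_t$ from Lemma 14, and put
$$\vartheta_t=\nu_t+\mathsf L(U_t-\mathsf T\nu_t)+C_0R\,\mathsf E\big(\pi_*\nu_t+\pi_*\nu_{-t}+\mathrm{vol}+\rho_t\big).$$
This is a family of class $G^s$ supported in $\operatorname{supp}\mu$. By (10) it has the following properties.

- It is positive, since $|U_t-\mathsf T\nu_t|\le\mathrm{vol}+\rho_t+R\,\pi_*\nu_t$.
- Its mass is the constant $1+4C_0R$.
- Its current is $\mathsf T\vartheta_t=U_t$.
- Its velocity is $\eta$, since the second and third summands have velocity $0$.

By thickness, $\vartheta_0\le C_1\mu$ for some $C_1>0$. Hence
$$\mu_t=\mu+\frac{\vartheta_{C_1t}-\vartheta_0}{C_1}$$
is a family of probability measures of class $G^s$ through $\mu$, with velocity $\eta$. Its current $\mathsf T\mu+U_{C_1t}/C_1$ is closed. Under (Hom), the last assertion of Lemma 14 makes its homology class constant. ∎

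## 5. Examples

### 5.1. Cycles

By Remark 5, a velocity of class $G^s$ cannot differentiate the test function across the support. So the corner-cutting distribution of [9, §1.1] is not the velocity of any Gevrey family. For embedded cycles, no nonzero velocity remains.

**Proposition 15.** *Let $\gamma\colon\mathbb T^n\to M$ be a smooth embedding, and let $\mu$ be the image of Lebesgue measure under $d\gamma=(\gamma,\partial_1\gamma,\dots,\partial_n\gamma)$. Every variation of $\mu$ of class $G^s$ has velocity $0$.*

*Proof.* The velocity annihilates the functions that vanish on the submanifold $d\gamma(\mathbb T^n)$. It therefore equals $(d\gamma)_*u$ for a distribution $u$ on $\mathbb T^n$. Every $(n-1)$-form on $\mathbb T^n$ is a pullback under $\gamma$, so (Hol) forces $u$ to be constant. Since $\langle u,1\rangle=0$, the constant is $0$. ∎

### 5.2. The size of analytic velocities

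**Proposition 16.** *If the probability measure $\mu$ on $P$ is not purely atomic, some analytic family of probabilities through $\mu$ has a velocity that is not a measure.*

*Proof.* Otherwise Remark 5 and the uniform boundedness principle would give $[f]_{\mu,1}\le C\|f\|_\infty$ for all smooth $f$.

Let $\mu'\ne0$ be the nonatomic part of $\mu$, and fix $J$. Choose a Borel function $g$ with values $\pm1$ whose $\mu'$-integral vanishes on each cell of the finite partition generated by $\mathcal B_0,\dots,\mathcal B_J$. The double integral formula for $S$ gives $S(g,B)\ge\mu'(B)$ for these balls. Hence $\sum_{j\le J}V_j(g)\ge(J+1)\mu'(P)$. Approximating $g$ in $L^2(\mu)$ by smooth functions bounded by $1$, we get a contradiction for large $J$. ∎

In the other direction, the Fisher information of one observation at resolution $r$ is $O(\log^2(1/r))$ for every analytic family.

**Proposition 17.** *If $\eta$ is the velocity of a family of probabilities of class $G^s$ through $\mu$, then, with $0/0=0$,*
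$$\sum_{B\in\mathcal B_j}\frac{\langle\eta,\varphi_B\rangle^2}{\int\varphi_B\,d\mu}\le C(j+1)^{2s}.$$

*Proof.* In the notation of Section 2.4, the left side is $\mathbb E\big[\mathbb E[y_j\mid B_j]^2\big]\le\mathbb E[y_j^2]$. Put $X_j=(\mathbb E[\beta_j^2+y_j^2/4])^{1/2}$. By (6) and Minkowski's inequality, $X_{j+1}\le X_j+\Delta_j$. So $X_j\le X_0+N_j$. ∎

### 5.3. Fourier series

From now on $\mu$ is Lebesgue measure on $\mathbb T^m$, and $\langle\eta,1\rangle=0$. Put $R_i=8^{2^i}$.

**Proposition 18.**

(a) *Condition* (Osc) *implies $\sum_{|k|\le R}|\hat\eta(k)|^2\le C\log^{2s}R$ for $R\ge2$.*

(b) *Suppose that $\eta=\sum_{i\ge0}\eta_i$ as distributions, with $\eta_i\in L^2$. Suppose that, for $i\ge1$, the spectrum of $\eta_i$ lies in $\{|k|\ge R_i\}$ and the mean of $\eta_i^2$ on each dyadic cube of side $2^{-2^i}$ is at most $C4^{si}$. Then* (Osc) *holds.*

*Proof.* A trigonometric polynomial $f$ with spectrum in $\{|k|\le R\}$ satisfies $\operatorname{Lip}f\le CR^{1+m/2}\|f\|_2$. So (a) follows from (1) by duality.

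For (b), we may assume that $\int f\,d\mu=0$, so that $\|f\|_2=V_0(f)$. Let $i\ge1$ and $2^{i-1}<j\le2^i$. Covering a ball $B\in\mathcal B_j$ by dyadic cubes gives $\|\eta_i\|_{L^2(B)}\le C2^{si}\mu(B)^{1/2}$. With $h_j=\sum_{B\in\mathcal B_j}f_B\varphi_B$, it follows that
$$|\langle\eta_i,f-h_j\rangle|\le C2^{si}V_j(f).$$
The condition on the spectrum gives
$$|\langle\eta_i,h_j\rangle|\le R_i^{-1}\|\eta_i\|_2\|\nabla h_j\|_2\le C2^{si}4^{-2^i}\|f\|_2.$$
Average over the $2^{i-1}$ values of $j$, noting that $2^{si}/2^{i-1}\le C\kappa_j$. Summing over $i$, and adding $|\langle\eta_0,f\rangle|\le CV_0(f)$, we obtain (Osc). ∎

**Proposition 19.** *A distribution $\sum_{l\ge1}a_l\cos(2\pi2^lx)$ on $\mathbb T$ is the velocity of a family of probabilities of class $G^s$ through Lebesgue measure if and only if*
$$\sum_{l\le L}a_l^2=O(L^{2s}).$$

*Proof.* Necessity follows from Proposition 18(a). For sufficiency, let $\eta_i$, for $i\ge1$, collect the terms with $R_i\le2^l<R_{i+1}$, and let $\eta_0$ collect the rest. For $i\ge1$, the cosines in $\eta_i$ are orthogonal on each dyadic interval of length $2^{-2^i}$. The mean of $\eta_i^2$ there is half the sum of the corresponding $a_l^2$, so Proposition 18(b) applies. ∎

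In particular, different Gevrey classes have different tangent spaces. Among the powers $a_l=l^\alpha$, the analytic class allows exactly $\alpha\le\frac12$, the growth found in Section 1.1.

**Proposition 20.** *Let $p>0$, and let $\eta$ be the centered stationary Gaussian field on $\mathbb T^m$ with $\hat\eta(0)=0$ and*
$$\mathbb E|\hat\eta(k)|^2=|k|^{-m}\log^{p-1}(2|k|)\qquad(k\neq0).$$
*If $p\le2s$, then almost surely $\eta$ is the velocity of a family of probabilities of class $G^s$ through Lebesgue measure. If $p>2s$, then almost surely it is not.*

*Proof.* For $i\ge1$, let $\eta_i$ be the part of the Fourier series with $R_i\le|k|<R_{i+1}$, and let $\Gamma_i$ be its covariance function. Then $\Gamma_i(0)\asymp2^{pi}$. For a dyadic cube $Q$ of side $2^{-2^i}=R_i^{-1/3}$, the mean of $\eta_i^2$ on $Q$ has variance
$$\frac2{\mu(Q)^2}\iint_{Q\times Q}\Gamma_i(x-y)^2\,dx\,dy\le\frac{2\|\Gamma_i\|_2^2}{\mu(Q)}\le C^iR_i^{-2m/3},$$
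by Parseval's identity. There are $R_i^{m/3}$ such cubes. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely all these means are within $1$ of $\Gamma_i(0)$ once $i$ is large. Now apply part (b) of Proposition 18 if $p\le2s$, and part (a) if $p>2s$. ∎

This field has variance of order $\log^p(1/r)$ at scale $r$. Multiplicative chaos corresponds to $p=1$, whereas analytic families exist up to and including $p=2$.
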